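\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{State estimation for lossless linear systems with a fixed binary sensor: a Diophantine law for the typical error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines, up to constants, how accurately the state of an unforced, observable, lossless discrete-time linear system can be estimated from one binary sensor with a fixed nonzero threshold. Trajectories are assumed to remain in a compact set of states satisfying a crossing condition, which is almost everywhere necessary for exact recovery. The initial state is uniform in a ball, and the disturbances are arbitrary bounded sequences that do not depend on it. For transition matrix $A$, process disturbance bound $\rho_W$ and measurement noise bound $\rho_V$, both small, the optimal steady-state error in probability is of order
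\[
\rho_V+\sqrt{\rho_W}+\max_{q\ge1}\frac{\rho_W}{q\rho_W+\|A^q-I\|}\,.
\]
The transient is characterized as well. The order $1/t+\sqrt{\rho_W}+\rho_V$ is attainable exactly when $\inf_q q\|A^q-I\|>0$, which fails for almost every one-mode oscillator and holds for almost every oscillator with two or more modes. In that case it is attained by the piecewise quadratic moving horizon estimator of Battistelli, Chisci and Gherardini, with any fixed horizon and an $A$-invariant weight on the prediction.
\end{abstract}

\section{Introduction}

A binary sensor reports only on which side of a threshold a signal lies. In continuous time, each change of its output supplies an exact sample of the signal, so that observability becomes a question of irregular sampling \cite{WXY,WLY}. In discrete time, a crossing is located only to within one sampling interval. Battistelli, Chisci and Gherardini \cite{BCG} introduced \emph{moving horizon estimation} (MHE) schemes for this case and proved that their error is ultimately bounded. The bound remains positive when all disturbances vanish. The residual term is ascribed in \cite{BCG} to the unknown position of the crossing inside the sampling interval, and it is reduced by sampling faster.

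The benchmark of \cite{BCG} is an undamped oscillator. Such a system returns to the threshold indefinitely, at varying offsets from the sampling clock, so that a long binary record can act as a vernier scale. The following question then arises: \emph{with the threshold and the sampling interval both fixed, is there really an error floor, and what determines its size?}

Later work on deterministic estimation obtains accuracy by acting on the sensor or on the plant. Thresholds are adapted online in \cite{CGV}, and the input of an unstable plant is chosen actively in \cite{YLM}. In signal processing, it is well known that estimates consistent with $t$ quantized samples can have error of order $1/t$, and that this order cannot be improved for non-adaptive measurements. The closest results concern periodic signals as the sampling rate grows \cite{TV1,TV2}, and independent random measurement vectors or dither \cite{RG,PW,JLBB}. In particular, Rangan and Goyal \cite{RG} obtain this rate with a recursive projection method, to which the estimator of \cite{BCG} is related. In the present problem the sampling rate is fixed, the measurement vectors $CA^k$ form a deterministic orbit, and the state drifts.

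The analysis leads to a hitting problem for translations of a torus. The role of Diophantine properties in hitting small balls is classical \cite{KS,Fayad}. Curved sets are considered in \cite{DF}, on discrepancy for random frequencies, and in \cite{BSV}, on the approximation of points of a manifold by an orbit. What is needed here is a finite-time estimate for thin curved shells, valid for every frequency vector and free of logarithmic losses. To the author's knowledge, neither this estimate nor the resulting accuracy law has appeared before.

The results concern unforced lossless systems with one sensor, under assumptions A1--A2 of Section II. They are as follows.
\begin{itemize}
\item A single explicit quantity is shown to decide whether a prescribed accuracy is attainable at a prescribed time, with high probability over the initial state (Theorem \ref{th1}). No arithmetic condition is imposed on the frequencies. For one mode, the accuracy so obtained holds for every admissible trajectory.
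\item The error floor is computed up to constants, and the systems with the best possible accuracy are characterized by a Diophantine condition (Corollary \ref{cor}).
\item The piecewise quadratic estimator of \cite{BCG}, with an $A$-invariant weight on the prediction, is shown to have no noise-free error floor. Under the Diophantine condition it is order-optimal in probability, for every fixed horizon (Theorem \ref{th2}).
\end{itemize}

Section II sets up the problem, and Section III describes the estimators. The results are stated in Section IV and applied to two examples in Section V. Section VI concludes, and all proofs are collected in the Appendix.

\section{Problem formulation and preliminary considerations}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|v\|_Q^2=v'Qv$, and $[a]_+=\max\{a,0\}$. The volume of a set $Z$ is $|Z|$, and $\langle\alpha\rangle$ is the distance from a number or vector $\alpha$ to the nearest integer point. A positive number divided by zero is $+\infty$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the system, on the sets $X,X_0$ introduced below and on the fixed design parameters, but not on time, accuracy or disturbance levels.

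Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+w_t,\qquad z_t=Cx_t+v_t,\qquad
y_t=\begin{cases}+1,& z_t\ge\tau,\\ -1,& z_t<\tau,\end{cases}
\end{equation}
where $x_t\in\R^n$, $z_t\in\R$, $\|w_t\|\le\rho_W\le1$ and $|v_t|\le\rho_V\le1$. Only $y_t$ is observed.

\medskip\noindent\textbf{A1.} There is $P>0$ with $A'PA=P$, the pair $(A,C)$ is observable, and $\tau\ne0$.\medskip

Coordinates and units are chosen so that $P=I$ and $\|C\|=1$. Then $A$ is orthogonal, and the closure $G$ of $\{A^k:k\in\Z\}$ is a compact abelian group, of dimension $m$ say. Its identity component $G_0$ is a torus, parametrized by $U(\theta)=\exp(\sum_j\theta_jS_j)$, $\theta\in\R^m/\Z^m$, where the $S_j$ are commuting skew-symmetric matrices. For $m\ge1$ define the homogeneous polynomial
\[
\Pi(\xi)=\det\begin{bmatrix}(CS_iS_j\xi)_{i,j}&(CS_i\xi)_i\\ (CS_j\xi)_j'&0\end{bmatrix}.
\]
This is the bordered Hessian of $\theta\mapsto CU(\theta)\xi$ at $0$. It is nonzero exactly when the gradient is nonzero and, if $m\ge2$, the level hypersurface has nonzero Gaussian curvature. The \emph{crossing set} of a state $x$ is
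\[
\Sigma(x)=\{g\in G:\ Cgx=\tau,\ \Pi(gx)\ne0\},
\]
with $\Sigma(x)=\emptyset$ if $m=0$. The state $x$ is called \emph{regular} if the rows $Cg$, $g\in\Sigma(x)$, span $\R^n$. This replaces the rank condition imposed in \cite{BCG} at the switching instants. It is almost everywhere necessary for exact recovery, and it is easy to check in the absence of resonances.

\begin{proposition}\label{pr1}
Let A1 hold.
\begin{enumerate}
\item[(i)] The regular states form an open $G$-invariant set. For almost every non-regular $x$, all the initial states in some nontrivial segment centered at $x$ give the same noise-free output sequence.
\item[(ii)] Suppose that $n=2m$ and that $A$ has eigenvalues $e^{\pm2\pi i\omega_j}$, with $1,\omega_1,\dots,\omega_m$ rationally independent. Write $CA^kx=\sum_ja_j\cos(2\pi k\omega_j+\varphi_j)$. If all $a_j>0$ and $\sum_ja_j>|\tau|$, then $x$ is regular.
\end{enumerate}
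\end{proposition}

\medskip\noindent\textbf{A2.} The trajectory remains in a compact set $X$ of regular states, which has nonempty interior and satisfies $AX=X$.\medskip

Note that A2 implies $m\ge1$ and $GX=X$. In the probabilistic statements, $x_0$ is uniformly distributed in a fixed closed ball $X_0$ contained in the interior of $X$. A \emph{scenario} is a pair of deterministic sequences $(w_t),(v_t)$ that obey the above bounds and keep in $X$ all trajectories starting from $X_0$. In a scenario, $x_k$ is a translate of $A^kx_0$, so that
\begin{equation}\label{dens}
\Prob(x_k\in Z)\le |Z|/|X_0|\qquad\text{for every measurable }Z\subset X.
\end{equation}
An \emph{estimator} is any sequence of measurable maps $(y_0,\dots,y_{t+N})\mapsto\hat x_t$, where the lag $N\ge0$ is fixed.

The arithmetic of the system enters through
\begin{equation}\label{Phi}
d(q)=\|A^q-I\|,\qquad
\Phi(T,\eps)=\min\Big\{T\eps,\ \min_{q\ge1}\big(q\eps+Td(q)\big)\Big\},
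\end{equation}
where $q$ ranges over the integers. This function is nondecreasing in both arguments and satisfies
\begin{equation}\label{scale}
\Phi(aT,b\eps)\le ab\,\Phi(T,\eps)\quad(a,b\ge1),\qquad \Phi(T,\eps)\ge\eps\quad(T\ge1).
\end{equation}
Since $m\ge1$, all $d(q)$ are positive, and hence $\Phi(T,\eps)\to\infty$ as $T\to\infty$ for fixed $\eps>0$.

\begin{remark}\label{rem1}
The function $\Phi$ bounds the volume of the states that come within $\eps$ of the threshold. For any set $\mathcal I$ of at most $T$ consecutive integers,
\begin{equation}\label{slab}
\big|\{x\in X:\ |CA^kx-\tau|\le\eps\text{ for some }k\in\mathcal I\}\big|\le K\Phi(T,\eps).
\end{equation}
Indeed, this set lies in $T$ slabs of half-width $\eps$. Moreover, $\|A^{jq}-I\|\le jd(q)$, so grouping the times modulo $q$ places it in $q$ slabs of half-width $\eps+KTd(q)/q$. The main point of the paper is that these elementary coverings are the only obstructions to estimation.
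\end{remark}

\section{Moving horizon estimators}

Two estimators are considered. The first uses only the constraints of \cite[Section III-A]{BCG}, over a window of length $N_F\le t$.

\medskip\noindent\textbf{Problem $E^F_t$:} Find $\xi_{t-N_F},\dots,\xi_t$ such that, throughout the window,
\[
\|\xi_{k+1}-A\xi_k\|\le\rho_W,\qquad y_k(C\xi_k-\tau)\ge-\rho_V,
\]
and set $\hat x_t=\xi_t$.\medskip

This convex problem is feasible, since the true trajectory solves it. It requires the disturbance bounds, and its window must grow as they decrease.

The second estimator is the piecewise quadratic one of \cite{BCG}, without state constraints and with the matrix $P$ of A1 as the weight on the prediction. It is indexed here by the first instant of its window. Fix $N\ge0$, $Q>0$, $R>0$ and an initial prediction $\bar x_0$.

\medskip\noindent\textbf{Problem $E^B_t$:} Given $\bar x_t$, minimize over $\xi_0,\dots,\xi_N$ the cost
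\begin{equation}\label{cost}
J_t=\|\xi_0-\bar x_t\|^2+\sum_{j=0}^{N-1}\|\xi_{j+1}-A\xi_j\|_Q^2+R\sum_{j=0}^N\big[y_{t+j}(\tau-C\xi_j)\big]_+^2 .
\end{equation}
Let $\hat x_t$ be the optimal $\xi_0$, and set $\bar x_{t+1}=A\hat x_t$.\medskip

This estimator has a fixed horizon and does not use $\rho_W$ or $\rho_V$.

\section{Accuracy and stability analysis}

The analysis rests on the samples that pass close to the threshold. Given $\delta>0$, a state $x$ is called \emph{$(T,\eps)$-enclosed} if, for every $u\in\R^n$, there are an integer $0\le k<T$ and a sign $y\in\{-1,+1\}$ such that
\begin{equation}\label{encl}
\eps<y(CA^kx-\tau)<2\eps,\qquad yCA^ku\le-\delta\|u\|.
\end{equation}
Thus a displacement in any direction moves some nearly critical sample towards the threshold. The following result is a converse to (\ref{slab}).

\begin{proposition}\label{pr2}
Let A1--A2 hold. There are $\delta,\eps_1\in(0,1]$ and $K$ such that, for all integers $T\ge1$ and all $0<\eps\le\eps_1$, the set of states in $X$ that are not $(T,\eps)$-enclosed has volume at most $K/\Phi(T,\eps)$. This set is empty if $\Phi(T,\eps)\ge K\eps^{-(m-1)/2}$.
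\end{proposition}

From now on, $\delta$ and $\eps_1$ have these values. Over more than $\eps/\rho_W$ steps the disturbance can displace the state by more than $\eps$, which suggests the definitions
\begin{equation}\label{Lambda}
T=\min\{t,\ \eps/\rho_W\},\qquad \Lambda=\min\{\Phi(T,\eps),\ \eps/\rho_V\}.
\end{equation}

\begin{theorem}\label{th1}
Let A1--A2 hold. There are $K,\eps_0>0$ such that the following statements hold for all $t\ge1$ and all $\eps>0$ with $\rho_W\le\eps\le\eps_0$, where $T$ and $\Lambda$ are given by (\ref{Lambda}) and $\lfloor T\rfloor\le N_F\le t$.
\begin{enumerate}
\item[(i)] In every scenario, with probability at least $1-K/\Lambda$, all solutions of Problem $E^F_t$ satisfy $\|\hat x_t-x_t\|\le\eps$.
\item[(ii)] For every estimator there is a scenario in which $\Prob(\|\hat x_t-x_t\|\le\eps)\le K\Lambda^{1/3}$.
\item[(iii)] If $\eps\ge K\rho_V$ and $\Phi(T,\eps)\ge K\eps^{-(m-1)/2}$, then all solutions of Problem $E^F_t$ satisfy $\|\hat x_t-x_t\|\le\eps$, for every trajectory in $X$.
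\end{enumerate}
\end{theorem}

Hence accuracy $\eps$ is attainable when $\Lambda$ is large and unattainable when $\Lambda$ is small. For $m=1$, part (iii) shows that the same criterion governs the worst case. In steady state, for $\rho_W>0$, the transition takes place at
\begin{equation}\label{floor}
\eps_*=\max\Big\{\rho_V,\ \sqrt{\rho_W},\ \max_{q\ge1}\frac{\rho_W}{q\rho_W+d(q)}\Big\},
\end{equation}
which tends to zero with $\rho_W$ and $\rho_V$. The last term is controlled by the following condition.

\medskip\noindent\textbf{A3.} $\inf_{q\ge1}q\,d(q)>0$.\medskip

\begin{corollary}\label{cor}
Let A1--A2 hold.
\begin{enumerate}
\item[(i)] Let $\rho_W>0$, $\eps=\lambda\eps_*\in[\rho_W,\eps_0]$ and $t\ge\eps/\rho_W$. If $\lambda\ge1$, then Problem $E_t^F$, with $N_F$ as in Theorem \ref{th1}, achieves accuracy $\eps$ with probability at least $1-K/\lambda$ in every scenario. If $\lambda\le1$, then every estimator achieves it with probability at most $K\lambda^{1/3}$ in some scenario.
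\item[(ii)] The following are equivalent: (a) A3 holds; (b) $\eps_*=O(\sqrt{\rho_W}+\rho_V)$ as $\rho_W,\rho_V\to0$; (c) in the noise-free case, there is an estimator for which $t\|\hat x_t-x_t\|$ is bounded in probability as $t\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
In the setting of Proposition \ref{pr1}(ii), $d(q)$ is comparable to $\langle q\omega\rangle$, with $\omega=(\omega_1,\dots,\omega_m)$. For $m=1$, A3 says that $\omega$ is badly approximable, and such numbers form a null set. For $m\ge2$, the set of $\omega\in[0,1]^m$ with $\langle q\omega\rangle<1/q$ has measure $O(q^{-m})$, so A3 holds for almost every $\omega$ by the Borel--Cantelli lemma. The best order of accuracy is therefore exceptional for one mode and generic for several.
\end{remark}

The next result shows that long windows are not needed.

\begin{theorem}\label{th2}
Let A1--A2 hold, and let $\hat x_t$ be generated by Problem $E^B_t$, with any fixed $N$, $Q$, $R$ and $\bar x_0$.
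\begin{enumerate}
\item[(i)] For every $\eps>0$ there are $\rho_0>0$ and $t_0$ such that, if $\rho_W+\rho_V\le\rho_0$, then $\|\hat x_t-x_t\|\le\eps$ for all $t\ge t_0$ and every trajectory in $X$. In particular, the noise-free error tends to zero.
\item[(ii)] If A3 also holds, there are $\rho_0,K>0$ such that, in every scenario with $\rho_W+\rho_V\le\rho_0$ and for all $t\ge1$ and $\lambda\ge1$,
\[
\Prob\Big(\|\hat x_t-x_t\|>\lambda\big(t^{-1}+\sqrt{\rho_W}+\rho_V\big)\Big)\le K\lambda^{-1/8}.
\]
\end{enumerate}
\end{theorem}

The order in (ii) is optimal. Indeed, $\eps=\lambda(t^{-1}+\sqrt{\rho_W}+\rho_V)$ with $\lambda\le1$ gives $\Lambda\le9\lambda$, and Theorem \ref{th1}(ii) applies whenever $\rho_W\le\eps\le\eps_0$.

\begin{remark}
Under A3 one has $\Phi(T,\eps)\ge c\min\{T\eps,\sqrt{T\eps}\}$. For large $t$ and small disturbances, Theorem \ref{th1}(iii) then gives Problem $E_t^F$ an error $O(t^{-1/m}+\rho_W^{1/(m+1)}+\rho_V)$ on every trajectory in $X$. This worst-case bound is sharp for $m=1$. It is not claimed to be sharp for $m\ge2$.
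\end{remark}

\section{Examples}

\subsection*{Example 1}

Consider the two-mass two-spring oscillator of \cite{BCG}, with unit masses, stiffnesses $10$, sampling interval $0.1$, and threshold $\tau=0.5$ on the position of the second mass. Assumption A1 holds, with $P$ the matrix of the mechanical energy. With $\phi=(1+\sqrt5)/2$, the sampled frequencies are
\[
\omega_1=\frac{0.1\sqrt{10}}{2\pi\phi},\qquad \omega_2=\phi^2\omega_1 .
\]
Since $\pi$ is transcendental and $\phi^2$ is irrational, $1,\omega_1,\omega_2$ are rationally independent. By Proposition \ref{pr1}, every state whose two modal output amplitudes are positive and add up to more than $0.5$ is regular.

To check A3, let $p_j$ be the integer nearest to $q\omega_j$. Then $|p_2-\phi^2p_1|\le(1+\phi^2)\langle q\omega\rangle$. If $p_1\ne0$, the left-hand side is at least $c/|p_1|\ge c/q$, because $\phi^2$ is a quadratic irrational. If $p_1=0$, then $\langle q\omega\rangle\ge\omega_1$. Hence A3 holds.

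On any set $X$ as in A2, the estimator $E^B_t$ with the energy weight therefore has no noise-free floor at this sampling interval. Its error is of the optimal order $1/t+\sqrt{\rho_W}+\rho_V$ in probability. The nonzero floor observed in the simulations of \cite{BCG} concerns a different, least-squares estimator.

\subsection*{Example 2}

Consider a single mode with irrational frequency $\omega$, and let $q_j$ be the denominators of its continued fraction convergents. The inner maximum in (\ref{floor}) is attained at one of the $q_j$, and $d(q_j)\asymp1/q_{j+1}$. It follows that
\[
\eps_*\asymp\rho_V+\min\{1/q_j,\ q_{j+1}\rho_W\}\qquad\text{for }q_{j+1}^{-2}\le\rho_W\le q_j^{-2}.
\]
As a function of $\rho_W$, the floor thus alternates between plateaus and linear stretches. If $\omega$ is a Liouville number, it is not bounded by any positive power of $\rho_W$, even for $\rho_V=0$.

Now let the same sensor also see a second mode, whose frequency is badly approximable and rationally independent of $1$ and $\omega$. Then A3 holds, and the floor for the whole state drops to order $\sqrt{\rho_W}+\rho_V$. Superimposing a second oscillation of unknown amplitude and phase can therefore make the first one easier to estimate.

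\section{Conclusions}

For lossless systems evolving on regular states, the uncertainty of the individual crossing times does not produce an error floor. The attainable accuracy is set by the disturbance levels and by the near-periods $q$ of the transition matrix, and it has been determined in probability for all frequencies. Under A3 it is achieved by a moving horizon estimator with fixed horizon. The sharp worst-case error for two or more modes remains open, as does the optimality of Problem $E_t^B$ when A3 fails. Known inputs and multiple sensors have not been treated.

\appendix[Proofs]

\emph{Proof of Proposition \ref{pr1}:}
(i) Invariance follows from $\Sigma(gx)=\Sigma(x)g^{-1}$, and openness from the implicit function theorem. If $m=0$, then for almost every $x$ none of the finitely many numbers $Cgx$ equals $\tau$, and the claim is immediate. Let $m\ge1$.

First, $\Pi\not\equiv0$. The Hessian form of $\theta\mapsto CU(\theta)C'$ at $0$ is $-\|SC'\|^2$, where $S=\sum_j\theta_jS_j$. It is negative definite, since $CS=0$ implies $CA^kS=0$ for all $k$, and so $S=0$. At small $\theta\ne0$ the Hessian is still definite and the gradient is nonzero, whence $\Pi(U(\theta)C')\neq0$. Since $\Pi$ is homogeneous and $\tau\ne0$, it vanishes only on a null subset of the hyperplane $\{C\xi=\tau\}$.

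The manifold $\{(x,g):Cgx=\tau\}$ is diffeomorphic to $\{C\xi=\tau\}\times G$ through $\xi=gx$. Apply Sard's theorem and the coarea formula to its projection on $x$. For almost every $x$, they show that $\tau$ is a regular value of $g\mapsto Cgx$, and that $\Sigma(x)$ has full measure, hence is dense, in the level set $\{g:Cgx=\tau\}$.

If such an $x$ is not regular, there is $u\ne0$ with $Cgu=0$ on $\Sigma(x)$, and so on the whole level set. As $\tau$ is a regular value and $G$ is compact, $u$ can be scaled so that $|Cgu|\le\frac12|Cgx-\tau|$ on $G$. All the states $x+\alpha u$, $|\alpha|\le1$, then give the same outputs.

(ii) Here $G$ rotates the $m$ modal planes independently, and $Cgx=\sum_ja_jc_j$, with $c_j=\cos\psi_j$ and free phases $\psi_j$. Up to a nonzero factor,
\[
\Pi(gx)=\sum_ja_j(1-c_j^2)\prod_{i\ne j}c_i .
\]
This is nonzero when all the $c_j$ equal $\tau/\sum_ia_i\in(-1,1)\setminus\{0\}$. Thus $\Sigma(x)$ contains all phases for which $(c_j)$ lies in a relatively open subset of the hyperplane $\sum_ja_jc_j=\tau$, with arbitrary signs of the nonzero numbers $\sin\psi_j$.

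Suppose that $Cgu=\sum_j(b_j\cos\psi_j+\tilde b_j\sin\psi_j)$ vanishes on $\Sigma(x)$. Changing signs gives $\tilde b=0$. Then $b=0$, because the hyperplane does not contain the origin. By observability, $u=0$.\hfill$\square$

\medskip
The proof of Proposition \ref{pr2} needs two lemmas. Its use of Parseval's identity together with curvature goes back to Kendall \cite{Kendall}, and the signed time window is a device of Ingham \cite{Ingham}. The additional ingredient is Lemma \ref{count}: once two bad sets of directions are removed, the resonances can be summed without a logarithmic loss.

The following form of Blichfeldt's inequality \cite{Blich} is used. If a convex body $\mathcal K\subset\R^j$ contains $j+1$ affinely independent points of a lattice $\mathcal L$, then
\begin{equation}\label{blich}
\#(\mathcal K\cap\mathcal L)\le j!\,\frac{|\mathcal K|}{\det\mathcal L}+j\le(j+1)!\,\frac{|\mathcal K|}{\det\mathcal L}.
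\end{equation}

\begin{lemma}\label{count}
Let $\omega\in\R^m\setminus\mathbb Q^m$, $M\ge2$ and $\mathcal R=\{h\in\Z^m\setminus\{0\}:\langle h'\omega\rangle\le1/M\}$. There are unit vectors $\eta_1,\eta_2$ such that, for all $\beta,\eps\in(0,1]$,
\[
\sum_{\substack{h\in\mathcal R\\ |h'\eta_i|\ge\beta\|h\|,\ i=1,2}}\frac{\|h\|^{1-m}}{(1+\eps\|h\|)^2}
\le\frac{K}{\beta\,\min\{M\eps,\ \min_{q\geq1}(q\eps+M\langle q\omega\rangle)\}},
\]
where $K$ depends only on $m$.
\end{lemma}

\emph{Proof:}
Let $\mathcal R_H=\{h\in\mathcal R:\|h\|\le H\}$. The spans of these sets increase with $H$, starting from $\{0\}$. Choose $\eta_1$ orthogonal to the largest of them that is a proper subspace. Split the sum into shells $H/2<\|h\|\le H$, $H=1,2,4,\dots$. By the choice of $\eta_1$, a shell can contribute only if $\mathcal R_H$ spans $\R^m$. It then contributes at most $K\,\#\mathcal R_H\,H^{1-m}(1+\eps H)^{-2}$.

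For such $H$, let $V_H$ be the span of the integer points of
\[
\mathcal K_H=\{(h,p)\in\R^m\times\R:\ \|h\|\le H,\ |h'\omega-p|\le1/M\}.
\]
It projects onto $\R^m$, so its dimension is $m+1$ or $m$.

If $\dim V_H=m+1$, then (\ref{blich}) gives $\#\mathcal R_H\le KH^m/M$. These shells contribute in total at most $KM^{-1}\sum_HH(1+\eps H)^{-2}\le K/(M\eps)$.

The spaces $V_H$ are nested, so all those of dimension $m$ coincide. Their common value is a graph $p=h'a/q$, with $a\in\Z^m$, $q\ge1$ and $\gcd(q,a_1,\dots,a_m)=1$. For these $H$, the set $\mathcal R_H$ spans $\R^m$ and lies in the lattice $\{h:h'a\equiv0 \bmod q\}$, which has determinant $q$. Hence $\#\mathcal R_H\le KH^m/q$ by (\ref{blich}).

Take $\eta_2$ parallel to $q\omega-a\neq0$; if dimension $m$ does not occur, $\eta_2$ is arbitrary. A vector $h\in\mathcal R_H$ that appears in the sum satisfies
\[
\beta\|h\|\langle q\omega\rangle\le|h'(q\omega-a)|=q|h'\omega-p|\le q/M .
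\]
Only shells with $H\le2q/(\beta M\langle q\omega\rangle)$ therefore occur, and their total is at most
\[
\frac Kq\min\Big\{\frac1\eps,\ \frac{q}{\beta M\langle q\omega\rangle}\Big\}\le\frac{2K}{\beta(q\eps+M\langle q\omega\rangle)}.
\]
Adding the two totals proves the lemma.\hfill$\square$

\begin{lemma}\label{hit}
Let $g_*\in\Sigma(x_*)$, and let $\mathcal N\subset G$ be an open neighborhood of $g_*$. There are a neighborhood $\mathcal U$ of $x_*$ and constants $\eps_1\in(0,1]$ and $K$ with the following property. For $x\in\mathcal U$, $0<\eps\le\eps_1$, $y=\pm1$ and an integer $T\ge1$, call $g\in G$ \emph{bad} if no integer $0\le k<T$ satisfies
\[
A^kg\in\mathcal N,\qquad \eps<y(CA^kgx-\tau)<2\eps .
\]
Then the bad set has Haar probability at most $K/\Phi(T,\eps)$, and it is empty if $\Phi(T,\eps)\ge K\eps^{-(m-1)/2}$.
\end{lemma}

\emph{Proof:}
Write $\Phi=\Phi(T,\eps)$. By enlarging $K$, one may assume that $\Phi$, and hence $T\ge\Phi$, exceeds any fixed constant.

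\medskip\noindent\emph{-- Reduction to a torus.}
Let $s$ be the index of $G_0$ in $G$, and write $A^s=U(\omega)$. The closure of the powers of $A^s$ has finite index in $G$, so it equals $G_0$. Hence $h'\omega\notin\Z$ for all nonzero $h\in\Z^m$. Moreover, $d(sq)\le K\langle q\omega\rangle$.

Each $g$ determines $0\le k_0<s$ and $\theta$ through $A^{k_0}g=g_*U(\theta)$, and $\theta$ is uniform when $g$ is Haar distributed. Then $A^{k_0+sk}g=g_*U(\theta+k\omega)$, and $k_0+sk<T$ for $0\le k<\lfloor T/s\rfloor$. Put $z_x(\theta)=Cg_*U(\theta)x$.

\medskip\noindent\emph{-- A signed time window.}
Take a real nonzero Schwartz function $\varphi$ whose Fourier transform is supported in $[-\frac12,\frac12]$. For a large fixed $L_0$, the function $(L_0^2-r^2)\varphi(r)^2$ has positive integral. Let $\Psi(r)$ be its multiple with integral $1$. Then $\Psi\le0$ outside $(-L_0,L_0)$, and $\widehat\Psi$ is supported in $[-1,1]$. Set
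\[
M=\frac{\lfloor T/s\rfloor}{2L_0},\qquad \Psi_k=\frac1M\Psi\Big(\frac kM-L_0\Big),\qquad \mu(\alpha)=\sum_{k\in\Z}\Psi_ke^{2\pi ik\alpha}.
\]
One may assume $M\ge2$. The weight $\Psi_k$ can be positive only for $0<k<\lfloor T/s\rfloor$. By Poisson summation, $\mu(0)=1$, $|\mu|\le K$, and $\mu(\alpha)=0$ if $\langle\alpha\rangle>1/M$.

Let $\mathcal R,\eta_1,\eta_2$ be given by Lemma \ref{count} for these $\omega$ and $M$. Since $M\ge cT$ and $d(sq)\le K\langle q\omega\rangle$, the minimum appearing in that lemma is at least $c\Phi$.

\medskip\noindent\emph{-- Choice of a patch.}
For $m\ge2$, the hypersurface $\{z_{x_*}=\tau\}$ has nonzero curvature near $0$, so its unit normals fill an open subset of the sphere. Choose $2m-1$ of its points $\theta^j$, with $g_*U(\theta^j)\in\mathcal N\cap\Sigma(x_*)$, such that any $m$ of their unit normals $\nu_j$ are linearly independent. For $m=1$, take $\theta^1=0$.

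A unit vector is orthogonal to at most $m-1$ of the $\nu_j$. By compactness, there is $\beta>0$ such that, for any two unit vectors, some $\nu_j$ has inner product of modulus at least $3\beta$ with both.

Choose smooth functions $\chi_j\ge0$ with $\chi_j(\theta^j)>0$. Take their supports and $\mathcal U$ so small that, for $x\in\mathcal U$ and $\theta\in\operatorname{supp}\chi_j$,
\[
g_*U(\theta)\in\mathcal N,\qquad |\Pi(g_*U(\theta)x)|\ge c,\qquad
\Big\|\frac{\nabla z_x(\theta)}{\|\nabla z_x(\theta)\|}-\nu_j\Big\|\le\beta .
\]
These finitely many patches do not depend on $T$ or $\eps$.

Now select $j$ with $|\nu_j'\eta_i|\ge3\beta$ for $i=1,2$. Let $\Gamma$ be the set of $h\ne0$ such that $h/\|h\|$ is within $2\beta$ of $\nu_j$ or of $-\nu_j$. On $\Gamma$ one has $|h'\eta_i|\ge\beta\|h\|$, so Lemma \ref{count} yields
\begin{equation}\label{res}
\sum_{h\in\mathcal R\cap\Gamma}\frac{\|h\|^{1-m}}{(1+\eps\|h\|)^2}\le\frac K\Phi .
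\end{equation}

\noindent\emph{-- Fourier coefficients.}
Fix a smooth $\psi\ge0$, supported in $(1,2)$ and with integral $1$, and let
\[
f(\theta)=\chi_j(\theta)\,\eps^{-1}\psi\big(y(z_x(\theta)-\tau)/\eps\big).
\]
By the coarea formula, $f\,d\theta$ is an average, over levels $b$ with $|b-\tau|\le2\eps$, of the measures with density $\chi_j/\|\nabla z_x\|$ on the hypersurfaces $\{z_x=b\}$. For $\mathcal U$ and $\eps_1$ small, their masses are bounded below, so that $\widehat f(0)\ge c_0>0$.

Two standard stationary phase estimates apply \cite[Ch.~VIII]{Stein}, \cite[Sec.~7.7]{Hormander}. The Fourier transform of a smooth compactly supported density on a hypersurface with nonzero Gaussian curvature is $O(\|h\|^{-(m-1)/2})$. It decays faster than any power in directions bounded away from the normals. Both bounds are uniform over compact smooth families. They give, for $h\neq0$,
\begin{align}
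|\widehat f(h)|&\le K\|h\|^{-m-1}\qquad(h\notin\Gamma),\label{off}\\
|\widehat f(h)|&\le K\|h\|^{-(m-1)/2}(1+\eps\|h\|)^{-m-1}.\label{on}
\end{align}
To obtain the last factor in (\ref{on}), note that a derivative of $f$ of order $m+1$ is a superposition of such surface densities with total weight $O(\eps^{-m-1})$, and apply the first estimate to it.

\medskip\noindent\emph{-- Conclusion.}
Consider
\[
F(\theta)=\sum_{k\in\Z}\Psi_kf(\theta+k\omega)=\widehat f(0)+\sum_{h\in\mathcal R}\widehat f(h)\mu(h'\omega)e^{2\pi ih'\theta}.
\]
Let $F_1$ and $F_2$ be the parts of the last sum outside and inside $\Gamma$. Each fixed $h\ne0$ leaves $\mathcal R$ as $M\to\infty$. By (\ref{off}) and dominated convergence, $|F_1|\le c_0/2$ everywhere once $T$ exceeds a constant. By (\ref{res}), (\ref{on}) and Parseval's identity,
\[
\int|F_2|^2\,d\theta\le\frac K\Phi,\qquad \sup|F_2|\le\frac{K\eps^{-(m-1)/2}}{\Phi}.
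\]
The second bound uses $(\eps\|h\|)^{(m-1)/2}(1+\eps\|h\|)^{-m-1}\le(1+\eps\|h\|)^{-2}$.

If $g$ is bad, then $f(\theta+k\omega)=0$ whenever $\Psi_k>0$. Hence $F(\theta)\le0$, and so $|F_2(\theta)|\ge c_0/2$. The first assertion follows from Chebyshev's inequality, and the second from the bound on $\sup|F_2|$.\hfill$\square$

\medskip
\emph{Proof of Proposition \ref{pr2}:}
Let $x_*\in X$. By regularity, there are $g_1,\dots,g_n\in\Sigma(x_*)$ and $\delta\in(0,1]$ such that $\max_i|Cg_iu|\ge2\delta\|u\|$ for all $u$. Apply Lemma \ref{hit} to each $g_i$, with $\mathcal N_i=\{g:\|g-g_i\|<\delta\}$, and to both signs.

Let $x$ be near $x_*$, and let $g$ lie outside the resulting $2n$ bad sets. Given $u$, choose $i$ and $y$ with $yCg_ig^{-1}u\le-2\delta\|u\|$, and take the corresponding time $k$. Then
\[
yCA^ku=yC(A^kg)g^{-1}u\le-\delta\|u\|,
\]
so $gx$ is $(T,\eps)$-enclosed.

Cover $X$ by finitely many such neighborhoods to obtain uniform constants. If $Z\subset X$ is the set of states that are not enclosed, then for every $x\in X$ the set $\{g:gx\in Z\}$ has Haar probability at most $K/\Phi(T,\eps)$. Since $G$ preserves $X$ and volume, integration over $x\in X$ gives $|Z|\le K/\Phi(T,\eps)$. The last assertion follows by taking $g=I$.\hfill$\square$

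\medskip
\emph{Proof of Theorem \ref{th1}:}

\noindent\emph{-- Parts (i) and (iii).}
Take $\eps_0\le\eps_1$. One may assume $\Lambda\ge10/\delta$, so that $T\ge10/\delta$. Put
\[
\tilde\eps=\delta\eps/5,\qquad \tilde T=\lfloor\delta T/10\rfloor\ge\delta T/20,\qquad i=t-\tilde T .
\]
Then $\tilde T\rho_W+\rho_V\le\tilde\eps$, and $\Phi(\tilde T,\tilde\eps)\ge c\,\Phi(T,\eps)$ by (\ref{scale}). By Proposition \ref{pr2} and (\ref{dens}), the state $x_i$ is $(\tilde T,\tilde\eps)$-enclosed with probability at least $1-K/\Lambda$. Under the hypotheses of (iii), it always is.

Suppose that it is, and let $(\xi_k)$ solve Problem $E_t^F$. Take $k$ and $y$ from the definition (\ref{encl}), for $u=\xi_i-x_i$. Since $|z_{i+k}-CA^kx_i|\le\tilde\eps$, the measurement $y_{i+k}$ equals $y$. Feasibility now gives
\[
-\tilde\eps\le y(CA^k\xi_i-\tau)\le2\tilde\eps-\delta\|u\|.
\]
Therefore $\|\hat x_t-x_t\|\le\|u\|+2\tilde T\rho_W\le3\tilde\eps/\delta+2\tilde\eps\le\eps$.

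\medskip\noindent\emph{-- Part (ii).}
One may assume $\Lambda\le1/8$. Let $\ell=\lfloor\Lambda^{-1/3}\rfloor$. Since $T\ge1$ and $\rho_V\le1$, one has $\Lambda\ge\eps$, and so $3\ell\eps\le3\eps^{2/3}$. For $\eps_0$ small, this is less than the distance from $X_0$ to the complement of $X$.

Fix a unit vector $u$. For $0\le j<\ell$ put
\[
\zeta^j_k=3j\eps\,\sigma_kA^ku,\qquad w_k^j=\zeta^j_{k+1}-A\zeta^j_k,
\]
where $\sigma_k\in[0,1]$ and the noises $v^j_k$ are chosen as follows.
\begin{itemize}
\item If $\Lambda=\eps/\rho_V$, take $\sigma\equiv1$ and $v^j_k=-C\zeta^j_k$. Then $w^j=0$ and $|v_k^j|\le3\Lambda^{2/3}\rho_V\le\rho_V$.
\item Otherwise, if $T=t$, take $\sigma\equiv1$ and $v^j=0$. Again $w^j=0$.
\item In the remaining case $T=\eps/\rho_W$. Take $\sigma_k=\min\{1,[1-(t-k)/(3\ell T)]_+\}$ and $v^j=0$. Then $\|w^j_k\|\le\eps/T=\rho_W$.
\end{itemize}
Each pair $(w^j,v^j)$ is a scenario, because the trajectory from $x_0\in X_0$ is $A^k(x_0+3j\eps(\sigma_k-\sigma_0)u)\in X$.

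In the first case let $Z=\emptyset$. In the other two, let $Z$ be the set of $x\in X$ such that $|CA^kx-\tau|\le3\ell\eps$ for some $0\le k\le t+N$ with $\sigma_k>0$. These times are consecutive, and there are at most $(N+4)\ell T$ of them. By (\ref{slab}) and (\ref{scale}), $|Z|\le K\ell^2\Lambda\le K\Lambda^{1/3}$.

For $x\in X\setminus Z$, the $\ell$ trajectories $A^kx+\zeta^j_k$, each in its own scenario, produce the same outputs up to time $t+N$. At time $t$ they are at least $3\eps$ apart, so the estimate is within $\eps$ of at most one of them.

Let $Y_j$ be the set of $x$ such that $x+\zeta_0^j\in X_0$ and the estimate is within $\eps$ of the $j$th trajectory at time $t$. Then $Y_j\subset X$ and $\sum_j|Y_j|\le|X|+\ell|Z|$. For some $j$, the success probability $|Y_j|/|X_0|$ is therefore at most $K/\ell+K|Z|\le K\Lambda^{1/3}$.\hfill$\square$

\medskip
\emph{Proof of Corollary \ref{cor}:}
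(i) For $T=\eps/\rho_W$,
\[
\Lambda=\min\Big\{\frac{\eps}{\rho_V},\ \frac{\eps^2}{\rho_W},\ \eps\min_{q\ge1}\frac{q\rho_W+d(q)}{\rho_W}\Big\}.
\]
With $\eps=\lambda\eps_*$, this is at least $\lambda$ if $\lambda\ge1$, and at most $\lambda$ if $\lambda\le1$. Theorem \ref{th1} gives the claim.

(ii) Under A3, the inequality of arithmetic and geometric means gives $q\rho_W+d(q)\ge c\sqrt{\rho_W}$ and $q\eps+Td(q)\ge c\sqrt{T\eps}$. The first yields (b). The second yields (c), by Theorem \ref{th1}(i) with $N_F=t$ and $\eps=\lambda/t$.

If A3 fails, take a sequence of $q$ along which $qd(q)\to0$. For $\rho_W=d(q)/q$ and $\rho_V=0$,
\[
\eps_*\ge\frac1{2q}=\frac{\sqrt{\rho_W}}{2\sqrt{qd(q)}},
\]
so (b) fails. In the noise-free case, take $t=\lceil\sqrt{q/d(q)}\,\rceil$ and $\eps=\lambda/t$, with any fixed $\lambda>0$. Then $\Lambda\le(\lambda+1)\sqrt{qd(q)}+d(q)\to0$, and Theorem \ref{th1}(ii) shows that (c) fails.\hfill$\square$

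\medskip
\emph{Proof of Theorem \ref{th2}:}
Write $e_k=\hat x_k-x_k$, $\bar e_k=\bar x_k-x_k$ and $\rho=\rho_W+\rho_V$, and let $J_k^\circ$ be the optimal cost. The starting point is the usual Fej\'er-type inequality for projection methods; see \cite{BB,RG}.

The function $J_k-\|\xi_0\|^2$ is convex, so $J_k\ge J_k^\circ+\|\xi_0-\hat x_k\|^2$ everywhere. On the true trajectory, $J_k\le\|\bar e_k\|^2+\gamma\rho^2$, where $\gamma=N\|Q\|+(N+1)R$. Consequently
\begin{equation}\label{fejer}
\|e_k\|^2+J_k^\circ\le\|\bar e_k\|^2+\gamma\rho^2,\qquad \|\bar e_{k+1}\|\le\|e_k\|+\rho_W .
\end{equation}
Call $k$ \emph{active} if $J_k^\circ>0$. At an inactive step, $e_k=\bar e_k$. At an active step, the sequence $\xi_j=A^j\bar x_k$ has positive cost, so it violates a measured sign. Hence
\begin{equation}\label{active}
|Cx_{k+j}-\tau|\le\|\bar e_k\|+N\rho_W+\rho_V\qquad\text{for some }0\le j\le N.
\end{equation}

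\noindent\emph{-- One stage.}
There are constants $c_1,K_1>0$ with the following property. Let $0<\eps\le\delta E/12$ and $D\ge1$, let $T,B$ be positive integers, and put $L=BT$. Suppose that, for some $i_0\ge0$:
\begin{enumerate}
\item[(a)] $\|\bar e_{i_0}\|\le E$;
\item[(b)] at least half of the states $x_{i_0+bT}$, $0\le b<B$, are $(T,\eps)$-enclosed;
\item[(c)] at most $D$ times $k\in[i_0,i_0+L+N)$ satisfy $|Cx_k-\tau|\le3E$;
\item[(d)] $B^2\ge K_1D$ and $(L+N)\rho_W+\sqrt D\,\rho\le c_1\eps$.
\end{enumerate}
Then $\|\bar e_k\|\le2E$ for $i_0\le k\le i_0+L$, and $\|\bar e_{i_0+L}\|\le E/2$.

To prove this, let $l\le i_0+L$ and suppose that $\|\bar e_k\|\le2E$ for $i_0\le k<l$. For $c_1$ small, (\ref{active}) and (c) show that at most $(N+1)D$ of these steps are active. Also, (\ref{fejer}) gives $\|e_k\|\le3E$, and so $\|\bar e_{k+1}\|^2\le\|e_k\|^2+7E\rho_W$. Summing, for $i_0\le i\le l$,
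\begin{equation}\label{energy}
\|\bar e_l\|^2+\sum_{k=i}^{l-1}J_k^\circ\le\|\bar e_i\|^2+(N+1)D\gamma\rho^2+7EL\rho_W\le\|\bar e_i\|^2+\frac{E^2}8 .
\end{equation}
With $i=i_0$, this gives $\|\bar e_l\|\le2E$. By induction, the first conclusion and (\ref{energy}) hold throughout the stage. In particular, the optimal costs over the stage add up to at most $9E^2/8$.

Suppose that $\|\bar e_{i_0+L}\|>E/2$. By (\ref{energy}), $\|\bar e_i\|>E/3$ throughout the stage. Let $i=i_0+bT$ be such that $x_i$ is enclosed, and take $k<T$ and $y$ from (\ref{encl}), for $u=\bar e_i$. By (d), $|z_{i+k}-CA^kx_i|\le\eps$, so $y_{i+k}=y$. Moreover,
\[
y(\tau-CA^k\bar x_i)\ge\delta E/3-2\eps\ge\delta E/6 .
\]
On the other hand, the definition of the cost gives
\[
\|\hat x_{i+k}-A^k\bar x_i\|\le\sum_{l=i}^{i+k}\|\hat x_l-\bar x_l\|\le\sum_{l=i}^{i+k}\sqrt{J_l^\circ},\qquad
y(\tau-C\hat x_{i+k})\le\sqrt{J_{i+k}^\circ/R}.
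\]
Hence $\delta E/6\le(1+R^{-1/2})\sum_{l=i}^{i+T-1}\sqrt{J_l^\circ}$. Add these inequalities over the enclosed blocks and apply the Cauchy--Schwarz inequality on the active steps:
\[
\frac{B\delta E}{12}\le(1+R^{-1/2})\sqrt{(N+1)D}\,\sqrt{9/8}\,E .
\]
For $K_1$ large this contradicts (d), and the stage property is proved.

\medskip\noindent\emph{-- Part (i).}
Given $E>0$, use the stage property with $\eps=\min\{\eps_1,\delta E/12\}$. By Proposition \ref{pr2}, $T$ can be chosen so that every state in $X$ is enclosed. Put $D=BT+N$, and choose $B$ with $B^2\ge K_1D$. For $\rho$ below a bound depending on $E$, conditions (b)--(d) hold for every $i_0$. Thus, once $\|\bar e_i\|\le E$, the prediction error never again exceeds $2E$, and it falls to $E/2$ after a fixed number of steps.

Let $\bar E=\|\bar x_0\|+\max_{x\in X}\|x\|$. Applying this to finitely many of the levels $\bar E,\bar E/2,\bar E/4,\dots$, and using $\|e_k\|\le\|\bar e_k\|+\sqrt\gamma\rho$, proves (i).

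\medskip\noindent\emph{-- Part (ii).}
By the preceding argument, $\rho_0$ can be chosen so that $\|\bar e_k\|\le2\bar E$ for all $k$. Put $r=t^{-1}+\sqrt{\rho_W}+\rho_V$, so that $\rho\le r$. One may assume that $\lambda$ exceeds any fixed constant. It then suffices to bound the probability that $\|\bar e_t\|>\lambda r/2$, and one may also assume $\lambda r<4\bar E$.

Let $E_j=2^j\lambda r$ for $0\le j\le j_*$, where $j_*$ is the first index with $E_j\ge2\bar E$. All the $E_j$ are at most $4\bar E$. With $\kappa_j=(2^j\lambda)^{1/4}$, so that $E_j=\kappa_j^4r$, define the $j$th stage by
\[
E=E_j,\quad \eps=E_j\min\Big\{\frac\delta{12},\frac{\eps_1}{4\bar E}\Big\},\quad
T=\Big\lceil\frac{\kappa_j}{E_j}\Big\rceil,\quad B=\lceil\kappa_j^2\rceil,\quad D=\frac{B^2}{K_1}.
\]
Its length $L_j$ satisfies $L_j+N\le K\kappa_j^3/E_j\le Kt/\kappa_j$, so that $\sum_jL_j\le t$ for large $\lambda$. Place the stages consecutively in the order $j_*,\dots,0$, with the last one ending at time $t$. Condition (d) holds for large $\lambda$, since
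\[
(L_j+N)\rho_W\le K\kappa_j^{-5}E_j,\qquad \sqrt D\,\rho\le K\kappa_j^{-2}E_j .
\]

By A3, $\Phi(T,\eps)\ge c\sqrt{\kappa_j}$. Proposition \ref{pr2}, (\ref{dens}) and Markov's inequality show that (b) fails with probability at most $K\kappa_j^{-1/2}$. By (\ref{dens}), the expected number of times counted in (c) is at most $K(L_j+N)E_j\le K\kappa_j^3$. Since $D\ge\kappa_j^4/K_1$, condition (c) fails with probability at most $K/\kappa_j$.

Outside an event of probability $K\sum_j\kappa_j^{-1/2}\le K\lambda^{-1/8}$, conditions (b)--(d) therefore hold at all stages. Condition (a) holds at the first stage, and each stage provides it for the next. Hence $\|\bar e_t\|\le E_0/2=\lambda r/2$, as required.\hfill$\square$

\end{document}
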